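# The Price of Cycles in the Random Fractional Matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a random-link fractional matching must pay to be fractional on a positive fraction of the graph. On the complete graph with exponential weights, the cheapest half-integral configuration with at least a fraction $\varphi$ of the vertices on cycles has a limiting cost $\mathcal E(\varphi)$. This convex function joins the matching constant $\pi^2/12$ to one half of the travelling salesman constant. We prove that $\mathcal E(\varphi)\ge\pi^2/12+\varphi^3/24$ for all $\varphi$, that $\mathcal E(\varphi)=\pi^2/12+\varphi^3/9+o(\varphi^3)$ near $0$, and that $\mathcal E$ has a logarithmic singularity at $1$. The constant $1/9$ is a case of a general formula. If a convex function $\varepsilon R$, vanishing and not too singular at $0$ and $1$, is added to the cost of every edge, the limiting optimum decreases to leading order by $K(R)\varepsilon^{3/2}$. We give $K(R)$ as an explicit series in the Fourier coefficients of $R''$.

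## 1. Introduction

The replica and cavity methods predict the typical optimum of many random combinatorial optimization problems [2, 3], and several of these predictions are now theorems [4, 5, 6]. A replica calculation can also produce saddle points that do not describe the optimum. It is then natural to ask what lies between two such points. We answer this question for a problem in which both of them are classical models.

Consider the complete graph on an even number $n$ of vertices, without loops, with independent exponential edge weights $w_e$ of mean one. The random fractional matching problem (RFMP) asks for the minimum of

$$E[\mathsf m]=\sum_e w_em_e\quad\text{over}\quad \mathcal P_n=\Big\{\mathsf m:\ m_e\in[0,1],\ \sum_{e\to v}m_e=1\ \ \forall v\Big\}.\tag{1}$$

Requiring $m_e\in\{0,1\}$ gives the random matching problem (RMP), whose average optimal cost tends to $\pi^2/12$ [4, 5]. We call $\mathsf m$ *half-integral* if $m_e\in\{0,\frac12,1\}$ for all $e$. The edges with $m_e=\frac12$ then form disjoint cycles. One such configuration is a Hamiltonian cycle with all occupations equal to $\frac12$. Wästlund [6] proved that the optimal cost of the random travelling salesman problem (RTSP) converges in probability to

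$$L=\frac12\int_0^\infty y\,dx\approx2.0415,\qquad (2+x)e^{-x}+(2+y)e^{-y}=2.\tag{2}$$

Lucibello, Malatesta, Parisi and Sicuro [1] studied the RFMP by summing over half-integral configurations with replicas. Their action has two distinguished saddle points. One reproduces the RMP, and they obtain the $1/n$ correction by expanding around it. The other reproduces the RTSP and has a higher cost. They also suggest that the Hessian at the first point stays positive definite at zero temperature. Their analysis was continued on random regular graphs in [7].

Two other lines of work are close to ours. Aldous and Percus [8] found numerically, from cavity equations with a Lagrange multiplier, that changing a fraction $\delta$ of the optimal matching costs order $\delta^3$. Convex regularizations of the assignment problem have been analysed for a fixed instance in [9, 10], and Weed [9] points to independent random costs as an open case. We know of no earlier determination of the cost between the two saddle points, or of a formula valid for a general regularizer.

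In the present paper we first describe the passage from the RMP to the RTSP. Let $E_n(\varphi)$ be the least cost of a half-integral $\mathsf m\in\mathcal P_n$ with at least $\varphi n$ vertices on cycles.

**Theorem 1.** *For every $\varphi\in[0,1]$, $E_n(\varphi)$ converges in probability to a constant $\mathcal E(\varphi)$. The function $\mathcal E$ is continuous and convex, with $\mathcal E(0)=\pi^2/12$ and $\mathcal E(1)=L/2$. Moreover,*

$$\mathcal E(\varphi)\ge\frac{\pi^2}{12}+\frac{\varphi^3}{24}\qquad(0\le\varphi\le1),\tag{3a}$$

$$\mathcal E(\varphi)=\frac{\pi^2}{12}+\frac{\varphi^3}{9}+o(\varphi^3)\qquad(\varphi\to0),\tag{3b}$$

$$\mathcal E(1-s)=\frac L2-\frac s4\Big(\ln\frac1s+\ln\ln\frac1s+O(1)\Big)\qquad(s\to0).\tag{3c}$$

Equation (3b) comes from a result on general convex measures of fractionality. Let $R$ be continuous and convex on $[0,1]$, with $R(0)=R(1)=0$, and let $R''$ be its curvature measure on $(0,1)$. We call $R$ *admissible* if

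$$\|R\|:=\int\big(t(1-t)\big)^{1/3}R''(dt)<\infty.$$

This includes all such $R$ that are Lipschitz, and also $t\ln t$. Put

$$\langle R\rangle_{\mathsf m}=\frac1n\sum_eR(m_e),\qquad V_n(R)=\min_{\mathsf m\in\mathcal P_n}\big(E[\mathsf m]+\langle R\rangle_{\mathsf m}\big),\qquad \psi_R(p)=\int(1-\cos2\pi pt)\,R''(dt).$$

**Theorem 2.** *Let $R$ be admissible. For all small $\varepsilon>0$, $V_n(\varepsilon R)$ converges in $L^1$ to a constant $V(\varepsilon R)$, and*

$$V(\varepsilon R)=\frac{\pi^2}{12}-K(R)\,\varepsilon^{3/2}+o(\varepsilon^{3/2}),\qquad K(R)=\frac1{\sqrt6\,\pi^2}\sum_{p\ge1}\frac{\psi_R(p)^{3/2}}{p^2}.\tag{4}$$

*If also $R''\ge c\,dt$ for some $c>0$, then for each integer $p\ge1$ the minimizer satisfies, with probability tending to one as $n\to\infty$,*

$$\frac2n\sum_e(1-\cos2\pi pm_e)=\sqrt{6\varepsilon\,\psi_R(p)}+o(\sqrt\varepsilon).\tag{5}$$

Since $E[\mathsf m]\ge V_n(\varepsilon R)-\varepsilon\langle R\rangle_{\mathsf m}$, optimizing over $\varepsilon$ gives a lower bound for each admissible $R\ne0$. With probability tending to one, every $\mathsf m\in\mathcal P_n$ with $-\langle R\rangle_{\mathsf m}\ge\delta$ costs at least

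$$\frac{\pi^2}{12}+\Big(\frac4{27}-o(1)\Big)\frac{\delta^3}{K(R)^2}\qquad(\delta\to0).$$

For example, $\frac1n\sum_em_e(1-m_e)\ge\delta$ forces an excess cost of $(4-o(1))\delta^3$. In all these statements $n\to\infty$ is taken first.

Section 2 proves Theorem 2 and Section 3 proves Theorem 1. The appendices contain the tail estimates and the passage from the cavity equations to the finite graph.

## 2. Cavity calculation

We write $\ell_e=nw_e$ and $\Gamma_n(R)=V_n(0)-V_n(R)$, and we denote the limit of $\Gamma_n$ by $\Gamma$. The quantity $\Gamma_n(R)$ is nonnegative and convex in $R$, and it increases when $R$ decreases pointwise. Integrals in $b$ without limits are over $\mathbb R$.

### 2.1. Cavity equations

Suppose first that $R$ is linear on each interval $[\frac{j-1}k,\frac jk]$, with slopes $r_1\le\dots\le r_k$. Put $\tau_j=r_j-r_1$ and $\tau=\tau_k$.

We view an edge as $k$ units, the $j$-th having price $\ell+\tau_j$. Every vertex must buy $k$ units. A neighbour with cavity fields $X_1\ge\dots\ge X_k$ makes the $k$ offers $\ell+\tau_j-X_j$, and the new field $X_j$ is the $(k+1-j)$-th smallest offer received. This is the recursion of [4], with piecewise linear messages as in [14].

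At level $b$, call the number of offers of a neighbour that are at most $b$ its *size*. Define

$$G_j(b)=\mathbb E(b-\tau_j+X_j)^+,\qquad U_j=G_j-G_{j+1},\qquad G_{k+1}=0.$$

The $U_j$ are nonnegative and nondecreasing. The numbers of neighbours of sizes $j=1,\dots,k$ are independent Poisson variables with means $U_j(b)$. Let $N(b)$ be the sum of the sizes, and let $P_i(b)=\mathbb P(N(b)\le i)$. A *solution* is an integrable ordered vector $X$ such that

$$\mathbb P(X_j>b)=P_{k-j}(b)\quad(1\le j\le k,\ b\in\mathbb R).\tag{6}$$

Every solution satisfies

$$G_j'(b)=P_{k-j}(\tau_j-b),\qquad P_0=e^{-G_1}.\tag{7}$$

With $X'$ an independent copy of $X$, set

$$q_j=\mathbb E(X_j+X_j'-\tau_j)^+,\qquad \nu_j=q_j-q_{j+1},\qquad E_X=\frac1{4k}\sum_{j=1}^k\mathbb E\Big[\big((X_j+X_j'-\tau_j)^+\big)^2\Big].$$

The following two facts are proved in Appendices A and B.

**Lemma 3.** *Every solution satisfies $\mathbb P(X_1>b)+\mathbb P(X_k\le-b)\le Ce^{-b/4}$ for $b\ge0$. The constant depends only on an upper bound for $\tau$, and not on $k$. For $k=2$ it is absolute.*

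**Proposition 4.** *For piecewise linear $R$ as above, $V_n(R)$ converges in $L^1$ to a constant $V(R)$. There is a solution $X$ such that*

$$V(\kappa R)\le E_X+\frac\kappa2\sum_{j<k}\nu_jR(j/k)\qquad(\kappa\ge0),\tag{8}$$

*with equality at $\kappa=1$.*

For $k=1$, the function $F=P_0$ satisfies $F'(b)=-F(b)F(-b)$. Hence $F(b)+F(-b)$ is constant and equal to $1$, and

$$F(b)=\frac1{1+e^b}.\tag{9}$$

This is the matching solution, and it gives $V(0)=E_X=\pi^2/12$.

### 2.2. Distance from the matching solution

Let $e_j=e^{-G_j}-P_{j-1}$. This is the probability that all sizes are less than $j$ while $N\ge j$. In particular $e_1=0$. Put $j^*=k+1-j$. Since $\int e^{-G_j}G_j'\,db=1$, Eqs. (6) and (7) give

$$\int e_jG_j'\,db=1-\mathbb E(X_{j^*}+X_j'-\tau_j)^+.\tag{10}$$

Subtracting the same relation for $j^*$, we obtain the exact identity on which the calculation rests:

$$\int e_jG_j'\,db-\int e_{j^*}G_{j^*}'\,db=\int_{\tau_{j^*}}^{\tau_j}\mathbb P(X_j+X'_{j^*}>t)\,dt.\tag{11}$$

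We measure the spread of the fields by $S=G_1-G_k=\sum_{j<k}U_j$ and by $\sigma=S(\infty)=\mathbb E(X_1-X_k)+\tau$.

**Lemma 5.** *If $\tau\le1$, then with absolute constants*

$$\sigma\le C\sqrt\tau,\qquad S(b)\le C\sigma e^{b/4},\qquad P_{k-1}(b)-P_0(b)\le C\sigma e^{-|b|/4}.$$

*Proof.* By Lemma 3, $\sigma\le C$ and $P_0(b)\le Ce^{-b/4}$. Also $P_0$ is bounded below on each half-line $(-\infty,B]$. Since $P_{k-1}\le e^{-G_k}=P_0e^S$, we have $P_{k-1}-P_0\le CP_0S$. Integrating (7) gives

$$S(b)=\int_{-b}^\infty(P_{k-1}-P_0)+\int_{-b}^{\tau-b}P_0 .$$

As $\tau\le\sigma$, the second and third bounds follow. Letting $b\to\infty$ gives $\sigma=\tau+\int(P_{k-1}-P_0)$. Choose an absolute $B\ge1$ such that $|b|>B$ contributes at most $\sigma/2$ to this integral. Then $\sigma\le2\tau+CS(B)$.

Let $h=\lceil k/2\rceil$, and split $S$ into $S^+=\sum_{h\le j<k}U_j$ and $S^-=\sum_{j<h}U_j$. Two neighbours of size at least $h$ give $N\ge k$, so $e_k\ge P_0(S^+)^2/2$. Eq. (11) with $j=k$ gives $\int e_kG_k'\le\tau$. Restricting the integral to $[B,B+1]$ yields $S^+(B)\le C\sqrt\tau$.

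A single neighbour of size less than $h$ gives $1\le N\le k-h$. Therefore

$$(S^+)'(b)=P_{k-h}(\tau_h-b)-P_0(\tau-b)\ge(P_0S^-)(\tau_h-b).$$

Thus $S^+(B)\ge\int_B^{B+1}P_0S^-\ge cS^-(B)$, and $S(B)\le C\sqrt\tau$. ∎

The definition of $\nu_j$ gives $\nu_j\ge0$ and $\sum_{j<k}\nu_j\le2\sigma$. Taking $\kappa=0$ in (8), we obtain a bound uniform in $k$:

$$\Gamma(R)\le C\sqrt\tau\,\max|R|\qquad(\tau\le1).\tag{12}$$

### 2.3. Small perturbations

Fix $k$ and $R$, and consider solutions for $\varepsilon R$ as $\varepsilon\to0$. By Lemmas 3 and 5, we may pass to a subsequence along which $X$ converges in law and the monotone functions $U_j/\sqrt\varepsilon$, $j<k$, converge almost everywhere to bounded functions $W_j$. Since $\sigma\to0$, every $P_i$ with $i<k$ tends to a solution of the $k=1$ equation, that is, to $F$.

**First order.** For $1\le i<k$ we have $\mathbb P(N=i)=P_0\,(U_i+O(S^2))$. By (7),

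$$U_j(b)=\int_{-b}^\infty\mathbb P(N(s)=k-j)\,ds+O(\varepsilon).$$

Lemma 5 allows dominated convergence, so $W_j(b)=\int_{-b}^\infty FW_{k-j}$. The pair $(\alpha,\beta)=(W_j(b),W_{k-j}(-b))$ therefore solves

$$\alpha'=F(-b)\beta,\qquad\beta'=-F(b)\alpha .$$

So does the pair $(F(-b),F(b))$. Their Wronskian $\alpha F(b)-\beta F(-b)$ is constant, and it vanishes as $b\to-\infty$. The two solutions are thus proportional:

$$W_j(b)=d_jF(-b),\qquad d_j=d_{k-j}\ge0.\tag{13}$$

**Second order.** The event defining $e_j$ requires at least two neighbours of positive size. Hence

$$e_j=P_0\Big(\frac12\sum_{a,c<j,\ a+c\ge j}U_aU_c+O(S^3)\Big).$$

Let $Q_j=\sum_{a,c<j,\ a+c\ge j}d_ad_c$. Since $\int F(b)F(-b)^3db=\frac13$, we have $\varepsilon^{-1}\int e_jG_j'\to Q_j/6$. The probability in (11) tends to $\frac12$, so

$$Q_j-Q_{j^*}=3(r_j-r_{j^*})\qquad(1\le j\le k).\tag{14}$$

Put $D=\sum_ad_a$ and $\delta_j=r_{j+1}-r_j$. Directly from the definition,

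$$Q_{j+1}-Q_j=d_j\Big(d_j+2\sum_{a<j}d_a\Big)-\sum_{a+c=j}d_ad_c .$$

Subtract (14) for $j$ from (14) for $j+1$, and use the symmetry in (13). The two ordinary convolutions combine into a cyclic one:

$$2Dd_j-\sum_{a+c\equiv j\ (\mathrm{mod}\ k)}d_ad_c=3(\delta_j+\delta_{k-j})\qquad(1\le j<k).$$

Multiply by $1-\cos(2\pi pj/k)$ and sum over $j$. With $\hat d=\sum_jd_j\cos(2\pi pj/k)$, the left side becomes

$$2D(D-\hat d)-(D^2-\hat d^2)=(D-\hat d)^2 .$$

The right side becomes $6\psi_R(p)$. Since $D\ge\hat d$,

$$\sum_{j<k}d_j\big(1-\cos(2\pi pj/k)\big)=\sqrt{6\psi_R(p)}.\tag{15}$$

This determines the symmetric vector $d$, so the limit does not depend on the subsequence.

**The cost.** From $q_j=\int P_{k-j}(b)P_{k-j}(\tau_j-b)\,db$ we get

$$\nu_j=\int\mathbb P(N(b)=k-j)\,(P_{k-j}+P_{k-j-1})(-b)\,db+O(\varepsilon)=d_j\sqrt\varepsilon+o(\sqrt\varepsilon),$$

because $\int F(b)F(-b)^2db=\frac12$. By (8), $-\frac12\sum_j\nu_jR(j/k)$ is a subgradient of $\varepsilon\mapsto\Gamma(\varepsilon R)$. Integrating in $\varepsilon$,

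$$\Gamma(\varepsilon R)=-\frac{\varepsilon^{3/2}}3\sum_{j<k}d_jR(j/k)+o(\varepsilon^{3/2}).$$

Two integrations by parts give $\psi_R(p)=(2\pi p)^2\int_0^1R(t)\cos(2\pi pt)\,dt$. Therefore

$$-\frac{R(t)+R(1-t)}2=\sum_{p\ge1}\frac{\psi_R(p)}{2\pi^2p^2}(1-\cos2\pi pt).$$

Inserting this series and using (15) proves (4) for piecewise linear $R$ with rational knots.

### 2.4. General regularizers

Let $T_t(x)=-\min\{x(1-t),\,t(1-x)\}$ and $\hat t=t(1-t)$, so that $R=\int T_t\,R''(dt)$. For rational $t$, Eq. (12) gives

$$\limsup_n\mathbb E\Gamma_n(\lambda T_t)\le C\lambda^{3/2}\hat t\qquad(\lambda\le1).$$

This extends to all $t$, since $|V_n(R)-V_n(\tilde R)|\le\frac12\sup_x|R(x)-\tilde R(x)|/x$ for any two regularizers.

For larger $\lambda$ we use a cruder estimate. For $0<\eta\le1$, bound $(1-\eta)E[\mathsf m]$ below by $(1-\eta)V_n(0)$, and minimize the remaining terms edge by edge. This gives

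$$\Gamma_n(\lambda T_t)\le\eta V_n(0)+\frac tn\sum_e\big(\lambda(1-t)-\eta\ell_e\big)^+ .$$

The expectation is at most $C\eta+\lambda^2\hat t/(4\eta)$. Hence $\mathbb E\Gamma_n(\lambda T_t)\le C\lambda\sqrt{\hat t}$ for all $n$ whenever $\lambda\sqrt{\hat t}\le1$.

If $0<\|R\|\le1$, then $R$ is the average of the functions $\lambda_tT_t$, with $\lambda_t=\|R\|\hat t^{-1/3}$, under the probability measure $\hat t^{1/3}R''(dt)/\|R\|$. Apply the first estimate when $\lambda_t\le1$ and the second otherwise. The second also supplies a bound uniform in $n$ and $t$. Convexity and Fatou's lemma give

$$\limsup_n\mathbb E\Gamma_n(R)\le C\|R\|^{3/2}\qquad(\|R\|\le1).\tag{16}$$

Now let $R\ne0$ be admissible. Since $\psi_R(p)\le Cp^{1/3}\|R\|$, the series $K(R)$ converges. Fix $\eta\in(0,\frac13)$. Write $R=R_{\rm in}+R_{\rm out}$, where $R_{\rm in}\neq0$ carries the curvature in $[a,1-a]$ and $a$ is so small that $\|R_{\rm out}\|\le\eta$. Let $R_k$ interpolate $R_{\rm in}$ linearly at the points $j/k$.

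The function $R_{\rm in}$ is linear near both endpoints, so $R_k\ge R_{\rm in}\ge(1+\eta)R_k$ for large $k$. Taking $a$ small and then $k$ large, monotone and dominated convergence also give $|K(R_k)-K(R)|\le\eta$. With $\kappa=(1+\eta)/(1-\eta)$, convexity gives

$$\Gamma_n(\varepsilon R_k)\le\Gamma_n(\varepsilon R)\le(1-\eta)\Gamma_n(\kappa\varepsilon R_k)+\eta\,\Gamma_n(\varepsilon R_{\rm out}/\eta).\tag{17}$$

Suppose $\varepsilon\le1$ and $2\varepsilon\|R\|\le1$. By (16), the last term has limiting mean at most $C\eta\varepsilon^{3/2}$. Also

$$\Gamma(\kappa\varepsilon R_k)-\Gamma(\varepsilon R_k)\le(\kappa-1)\Gamma(2\varepsilon R_k)\le C\eta .$$

As $\eta$ is arbitrary, $\Gamma_n(\varepsilon R)$ converges in $L^1$ to a constant. Dividing (17) by $\varepsilon^{3/2}$, and letting $n\to\infty$, $\varepsilon\to0$ and $\eta\to0$ in this order, proves (4).

Finally, suppose $R''\ge c\,dt$ and let $g(t)=1-\cos2\pi pt$. For small $s$ of either sign, $R+sg$ is admissible. The minimizer $\mathsf m$ for $\varepsilon R$ satisfies

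$$\varepsilon s\langle g\rangle_{\mathsf m}\ge V_n(\varepsilon(R+sg))-V_n(\varepsilon R).$$

Adding $sg$ lowers $\psi_R(p)$ by $2\pi^2p^2s$ and leaves the other coefficients unchanged. The derivative of $K(R+sg)$ at $s=0$ is therefore $-\frac12\sqrt{6\psi_R(p)}$. Using (4) for both signs of $s$, and then letting $s\to0$, proves (5). This completes the proof of Theorem 2.

## 3. From the matching to the travelling salesman solution

Put $\Phi(\mathsf m)=\frac2n\sum_e\min(m_e,1-m_e)$. For half-integral $\mathsf m$, this is the fraction of vertices on cycles. With $T=T_{1/2}$ we have $\Phi=-4\langle T\rangle$. We therefore take $k=2$ and $R=\Delta T$, so that $\tau_2=\Delta$.

Writing $U=G_1-G_2$, the cavity equations become

$$G_1'(b)=P_1(-b),\qquad G_2'(b)=P_0(\Delta-b),\qquad P_0=e^{-G_1},\qquad P_1=P_0(1+U).\tag{18}$$

For the solution in Proposition 4, put $\varphi_\Delta=\nu_1/2$. By (8), the concave function $\Delta\mapsto V(\Delta T)$ has derivative $-\varphi_\Delta/4$ almost everywhere. We define

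$$\mathcal E(\varphi)=\sup_{\Delta\ge0}\Big[V(\Delta T)+\frac{\Delta\varphi}4\Big].\tag{19}$$

We first study this function and then identify it with the limit of $E_n$.

**The lower bound.** Eq. (18) gives

$$\big(P_0(2+U)\big)'=-P_1G_1'-P_0G_2',\qquad\big(P_0(1+U+\tfrac12U^2)\big)'=-\tfrac12U^2P_0G_1'-P_1G_2'.$$

Integrating the first identity yields $q_1+q_2=2$. Since $P_0G_1'$ is a probability density,

$$\varphi_\Delta=1-q_2=q_1-1=\int UP_0G_1'\,db .$$

Integrating the second identity yields

$$\frac12\int U^2P_0G_1'\,db=1-\mathbb E(X_1+X_2'-\Delta)^+\le\Delta ,$$

where we used $\mathbb E(X_1+X_2')^+=1$ from (10). By Cauchy–Schwarz, $\varphi_\Delta\le\sqrt{2\Delta}$. Thus $\Gamma(\Delta T)\le\frac{\sqrt2}6\Delta^{3/2}$, and choosing $\Delta=\varphi^2/2$ in (19) proves (3a).

**The matching end.** Here $\psi_T(p)$ equals $2$ for odd $p$ and $0$ for even $p$, so $K(T)=1/(4\sqrt3)$. The ratio $\Gamma(\Delta T)/\Delta$ is positive and nondecreasing, so the maximizer in (19) tends to zero with $\varphi$. Finally,

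$$\max_{\Delta\ge0}\Big[\frac{\Delta\varphi}4-\frac{\Delta^{3/2}}{4\sqrt3}\Big]=\frac{\varphi^3}9 .$$

Together with (4), this proves (3b).

**The travelling salesman end.** Lemma 3 gives $G_1(b)=b^++O(1)$ uniformly in $\Delta$. Therefore

$$q_2=\int P_0(b)P_0(\Delta-b)\,db\asymp(1+\Delta)e^{-\Delta}.\tag{20}$$

The function $J(\Delta)=V(\Delta T)+\Delta/4=E_X+\Delta q_2/4$ has derivative $q_2/4$ almost everywhere.

As $\Delta\to\infty$, $G_2\to0$ pointwise. Every subsequential limit $G$ of $G_1$ thus solves the Krauth–Mézard equation [3],

$$G'(b)=(1+G(-b))e^{-G(-b)} .$$

As in [12], the derivative of $(2+G)e^{-G}$ is the even function $-G'(b)G'(-b)$. It follows that $(x,y)=(G(b),G(-b))$ traces the curve in (2). The $j=1$ term of $E_X$ equals $\frac14\int G_1P_1\,db$, and the $j=2$ term tends to zero by Lemma 3. Hence

$$J(\infty)=\frac14\int G(b)G'(-b)\,db=\frac L2 .$$

So $\mathcal E(1)=L/2$. By (20), $L/2-J(\Delta)\asymp(1+\Delta)e^{-\Delta}$. Inserting this in

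$$\frac L2-\mathcal E(1-s)=\inf_{\Delta\ge0}\Big[\frac{s\Delta}4+\frac L2-J(\Delta)\Big]$$

proves (3c). As a finite supremum of affine functions on $[0,1]$, $\mathcal E$ is convex and continuous.

**Convergence of $E_n$.** Let $\hat E_n(\varphi)$ be the minimum of $E$ over all $\mathsf m\in\mathcal P_n$ with $\Phi(\mathsf m)\ge\varphi$. By linear programming duality, it is given by (19) with $V_n$ in place of $V$.

Half of the optimal tour is feasible, so with probability tending to one $V_n(\Delta T)\le2-\Delta/4$ for all $\Delta$. For $\varphi<1$, the supremum is therefore attained in a bounded interval. The functions $V_n(\Delta T)$ are $\frac14$-Lipschitz in $\Delta$, so Proposition 4 gives $\hat E_n(\varphi)\to\mathcal E(\varphi)$ in probability.

By Lemma 7 in Appendix C, for each small $\eta>0$, with probability tending to one,

$$\hat E_n(\varphi)\le E_n(\varphi)\le\hat E_n(\varphi+\eta)+\eta .$$

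This proves convergence for $\varphi<1$. The value $E_n(1)$ is at least $\hat E_n(\varphi)$ for every $\varphi<1$, and at most half the cost of the optimal tour. By (2) and continuity, it tends to $L/2$. Theorem 1 is proved.

## 4. Conclusions

The costs of the two saddle points found in [1] are the endpoints of one convex curve, so no cost barrier separates them. Any positive density of vertices on cycles raises the leading-order cost. The increase is only cubic, however, and no linear or quadratic lower bound can hold. We interpret this as marginal stability of the matching solution at zero temperature, although we have not computed the replica Hessian.

For general perturbations, the response is governed by the square root in (15). It says that the Lévy exponent of the fractional occupations, viewed modulo one, is proportional to the square root of the Lévy exponent of $R''$. For a quadratic regularizer, the coefficients in (5) are those of a uniform density on $(0,1)$.

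Several questions remain. We have not proved that the solution of (18) is unique, nor that $1/24$ can be replaced by $1/9$ in (3a). Our method also does not reach values of $\varphi$ that vanish with $n$. Equation (3b) suggests that a number of order $n^{2/3}$ of vertices can be placed on cycles at a cost comparable to the $1/n$ correction of [1].

## Appendix A. Tails of the cavity fields

We prove Lemma 3. Appendix B also needs it for a *truncated* solution, meaning that $X_1\le\theta$ and (6) holds for $b<\theta$, where $\theta>\tau+2$. We treat both cases, allowing $\theta=\infty$. The constants will not depend on $\theta$.

Let $M=\frac1k\sum_jG_j=\mathbb EN/k$. This function is convex, and $M'$ denotes its left derivative. Since sizes are at most $k$,

$$\mathbb P(X_1>b)\le e\,\mathbb Ee^{-N(b)/k}\le3e^{-M(b)/2}.$$

Also $\frac1k\sum_jP_{k-j}=\mathbb E(1-N/k)^+\ge1-M$. Therefore

$$M'(b)\le3e^{-M(-b)/2}\quad\text{for all }b,\qquad M'(b)\ge1-M(\tau-b)\quad\text{for }\tau-b<\theta.\tag{A1}$$

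Define $b_0$ by $M(b_0)=\frac12$, and let $\beta=\min(b_0,\theta)$. Then $M'\ge\frac12$ on $(\tau-\beta,\infty)$. Comparing with $M(\beta)\le\frac12$ gives $\beta\le(\tau+1)/2$. Hence $\beta=b_0$, and

$$M(b)\ge(b-\tau+b_0)/2\quad\text{for all }b.\tag{A2}$$

Suppose $b_0=-a<0$, and put $\gamma=M'(b_0)$. By (A1) and (A2),

$$\frac12=\int_0^\infty M'(-a-t)\,dt\le\int_0^\infty\min\{\gamma,\,3e^{-(t-\tau)/4}\}\,dt .$$

Thus $\gamma\ge c>0$, with $c$ depending only on the bound for $\tau$. Convexity gives $M(a)\ge2a\gamma$, so (A1) gives $\gamma\le3e^{-a\gamma}$. Hence $a\le C$.

Now (A2) yields $\mathbb P(X_1>b)\le Ce^{-b/4}$. Consequently, for $b\ge0$,

$$\mathbb P(X_k\le-b)\le G_1(-b)=\int_b^\infty\mathbb P(X_1>s)\,ds\le Ce^{-b/4}.$$

For $k=2$ and $\theta=\infty$ we have $e^{-G_1}\le P_1\le(1+G_1)e^{-G_1}$. The same argument then applies with $G_1$ in place of $M$ and $0$ in place of $\tau$. The resulting constant is absolute. ∎

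## Appendix B. From the tree to the complete graph

We prove Proposition 4. The invariant messages follow Aldous [4], and the truncation follows Wästlund [11]. The relation between messages and dual variables is in the spirit of [13].

**Messages.** Fix $\theta>\tau+2$. Take a Galton–Watson tree with root $o$, offspring law Poisson$(2\theta)$, and independent edge lengths uniform on $[0,2\theta]$. A neighbour $v$ makes to $u$ the offers

$$\ell_{uv}+\tau_j-X_j^{v\to u}\qquad(1\le j\le k).$$

The *list* of $u$ consists of all offers it receives, together with $k+1$ copies of $\theta$. We require $X_j^{u\to v}$ to be the $(k+1-j)$-th smallest entry after the offers of $v$ are removed. We also use this definition for $j=0$.

The recursion defines a continuous map on the laws of ordered vectors in $[-\theta,\theta]^k$. The Schauder–Tychonoff theorem gives a fixed point, which is a truncated solution. Kolmogorov's theorem gives messages directed towards the root, and the recursion then determines the others.

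By the Mecke formula, the tree seen from an edge at the root consists of two independent copies joined by an edge of independent length. Its law, including all messages, is invariant under exchanging the two ends. In particular, offers from different neighbours are almost surely distinct and different from $\theta$.

**Primal and dual solutions.** Define

$$m_{uv}=\frac1k\,\#\{j\in\{1,\dots,k\}:\ \ell_{uv}+\tau_j<X_j^{u\to v}+X_j^{v\to u}\}.$$

Then $km_{uv}$ counts the offers of $v$ among the $k$ smallest entries of the list of $u$. Thus $\deg_u:=\sum_vm_{uv}\le1$.

Let $A_u$ and $B_u$ be the $k$-th and $(k+1)$-th smallest entries of that list, and put $y_u=(A_u+B_u)/2\in[-\theta,\theta]$. If $\deg_u<1$, then $A_u=B_u=\theta$. By Appendix A, this has probability at most $Ce^{-\theta/4}$ at the root.

Writing $i=km_{uv}$ and $\ell=\ell_{uv}$, we have

$$A_u=\max\{\ell+\tau_i-X_i^{v\to u},\ X_{i+1}^{u\to v}\},\qquad B_v=\min\{\ell+\tau_{i+1}-X_{i+1}^{u\to v},\ X_i^{v\to u}\},$$

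where terms containing $\tau_0$ or an index $k+1$ are omitted. It follows that $A_u+B_v\ge\ell+\tau_i$ if $i\ge1$, and $A_u+B_v\le\ell+\tau_{i+1}$ if $i<k$. The same bounds hold for $A_v+B_u$, hence for $y_u+y_v$.

Let $f(t)=R(t)-r_1t$ and $f^*(z)=\max_{0\le t\le1}(zt-f(t))$. We have shown that $t=m_{uv}$ attains this maximum when $z=y_u+y_v-\ell$. Using the symmetry between the ends of an edge,

$$\mathbb E\Big[y_o-\frac12\sum_{v\sim o}f^*(y_o+y_v-\ell_{ov})\Big]=\frac12\mathbb E\sum_{v\sim o}\big(\ell_{ov}m_{ov}+f(m_{ov})\big)+\theta\,\mathbb E(1-\deg_o).\tag{B1}$$

The Mecke formula also gives

$$\frac12\mathbb E\sum_{v\sim o}\ell_{ov}m_{ov}=E_X,\qquad\mathbb E\,\#\{v:m_{ov}=j/k\}=\nu_j\quad(1\le j<k).\tag{B2}$$

**Transfer.** Replace $m_e$ and $y_v$ by their conditional expectations given the weighted ball of radius $r$ around $e$ or $v$. As $r\to\infty$, these converge to the conditional expectations given the whole weighted tree. By Jensen's inequality, this last replacement cannot decrease the left side of (B1). Nor can it increase the mean of $\sum_v(\ell_{ov}m_{ov}+\kappa R(m_{ov}))$ or of $|1-\deg_o|$.

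Apply the radius-$r$ rules to the graph of edges with $\ell_e\le2\theta$, using the value zero when the ball is not a tree. Put $m_e=0$ on all other edges. The weighted balls around two random vertices converge in total variation to independent balls of the tree, and the degrees have bounded moments. The relevant vertex averages therefore converge in probability to their tree expectations.

For every $\mathsf m\in\mathcal P_n$ and every $y$,

$$E[\mathsf m]+\langle R\rangle_{\mathsf m}\ge\frac{r_1}2+\frac1n\Big[\sum_vy_v-\sum_{uv}f^*(y_u+y_v-\ell_{uv})\Big].$$

Edges with $\ell_e>2\theta$ contribute nothing on the right when $|y_v|\le\theta$. The dual rule, with (B1) and (B2), therefore gives

$$V_n(R)\ge E_X+\frac12\sum_{j<k}\nu_jR(j/k)-o(1).$$

The primal rule has mean degree error at most $Ce^{-\theta/4}+o(1)$. Since $R$ is Lipschitz, Lemma 6 below gives

$$V_n(\kappa R)\le E_X+\frac\kappa2\sum_{j<k}\nu_jR(j/k)+o(1).$$

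Both bounds hold with probability tending to one. The errors vanish as $n\to\infty$, $r\to\infty$ and $\theta\to\infty$, in this order.

By Appendix A, the truncated solutions have uniform exponential tails. Along a subsequence they converge to a solution of (6), together with $E_X$ and the $\nu_j$. This proves convergence in probability and (8).

Finally, $0\le V_n(0)\to\pi^2/12$ in probability. Its mean is at most that of the RMP, which tends to $\pi^2/12$ [5], so the convergence holds in $L^1$. Since $r_1/2\le V_n(R)\le V_n(0)$, the same is true of $V_n(R)$. ∎

## Appendix C. Completion and rounding

The first lemma uses the alternating-path expansion argument of Frieze and Sorkin [15].

**Lemma 6.** *With probability tending to one, the following holds for all $\delta\in[0,1]$. If $m_e\in[0,1]$ and $\sum_v|1-\deg_v|\le\delta n$, there is $\mathsf m'\in\mathcal P_n$ with*

$$\sum_e|m'_e-m_e|\le C\sqrt\delta\,n,\qquad E[\mathsf m']\le E[\mathsf m]+C\delta^{1/4}.$$

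*If $\mathsf m$ is half-integral with degrees at most one, $\mathsf m'$ can be chosen half-integral.*

*Proof.* Write each $\ell_e$ as the minimum of two independent exponential variables of mean $2n$, one for each endpoint. Let every vertex select the edges of its 20 smallest variables, and let $H$ be the selected graph. With probability tending to one, $\sum_{e\in H}\ell_e^2\le Cn$. Also every set of $s\le n/3$ vertices has at least $2s$ neighbours, possibly inside the set, because

$$\sum_{1\le s\le n/3}\binom ns\binom n{2s}\Big(\frac{2s}{n-1}\Big)^{20s}\to0 .$$

Consider a partial permutation matrix with zero diagonal and $j\geq 1$ empty rows. Explore alternating paths from the empty rows, using edges of $H$ for the new entries. Until an empty column is reached, the number of reached entries doubles at each step, up to more than $n/2$. The same holds starting from the empty columns. The two searches therefore give an augmenting path of length $O(\ln(en/j))$. Repeating, we complete the matrix with at most $C\sqrt{jn}$ changes, and all new entries lie in $H$.

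Replace $m_{uv}$ by $m_{uv}/\max(1,\deg_u,\deg_v)$. This removes mass at most $\delta n$ and leaves a doubly substochastic matrix with total deficit at most $\delta n$. Write that matrix as an average of partial permutation matrices, complete each of them, and symmetrize the average. Concavity of the square root gives the first bound. Occupations increase only on $H$, so Cauchy–Schwarz gives the second.

A half-integral configuration with degrees at most one is the symmetrization of a single partial permutation matrix: orient its paths and cycles. Its completion is then half-integral. ∎

**Lemma 7.** *Fix $\eta>0$. With probability tending to one, for every $\mathsf m\in\mathcal P_n$ with $E[\mathsf m]\le2$ there is a half-integral $\mathsf m'\in\mathcal P_n$ with $E[\mathsf m']\le E[\mathsf m]+\eta$ and $\Phi(\mathsf m')\ge\Phi(\mathsf m)-\eta$.*

*Proof.* Fix a large $\Lambda$ and erase the edges with $\ell_e>\Lambda$. This removes mass at most $2n/\Lambda$. On the other edges write $m_e=a_e+b_e$, with $a_e=\min(m_e,\frac12)$. For any $a_e,b_e\in[0,\frac12]$ we have

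$$\min(a_e+b_e,\,1-a_e-b_e)\ge a_e-b_e ,$$

with equality for this choice.

Consider the polytope of such pairs with degrees at most one and with unchanged values of

$$\sum_e\ell_e(a_e+b_e),\qquad\sum_e(a_e-b_e),\qquad\sum_e(a_e+b_e).$$

At an extreme point, the variables in $(0,\frac12)$ form a multigraph. Call a vertex saturated if its degree constraint is tight. The multigraph has at most three more edges than saturated vertices, and each of its saturated vertices meets at least two of its edges. After erasing $O(1)$ variables, it therefore consists of disjoint paths and cycles on which consecutive variables sum to $\frac12$.

The number of cycles of length at most $\Lambda$ among the edges with $\ell_e\le\Lambda$ is bounded in probability. By erasing $O(n/\Lambda)$ further variables, we can thus leave only paths and even cycles of length at most $\Lambda$.

Each remaining piece is a convex combination of its two alternating patterns with values in $\{0,\frac12\}$. Choose these patterns independently, with the corresponding probabilities. Degrees remain at most one. The three sums keep their means and have variance $O_\Lambda(n)$, so some outcome changes each of them by $o(n)$.

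This outcome is half-integral and has deficit $O(n/\Lambda)$. Its cost is at most $E[\mathsf m]+o(1)$, and its value of $\Phi$ is at least $\Phi(\mathsf m)-O(1/\Lambda)$. Lemma 6 completes it, and the claim follows for large $\Lambda$. ∎
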